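# The Capacity of Deep Ferromagnetic Chains: Asymptotically One Bit per Synapse per Relaxation Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A ferromagnetic chain is a stack of $L$ recurrent layers of $N$ binary neurons, joined by fixed one-to-one couplings. Scardecchia trained such chains on random hetero-associations and measured a capacity of $\alpha N$ pairs, with a slope that levels off near $\alpha=0.86$ as the depth grows. We ask how large the slope can be when the couplings inside the layers are chosen optimally.

We allow $T$ synchronous steps from the neutral state, and take $N\to\infty$ first. When $L\to\infty$ and $(T-L)/\log^2L\to\infty$, we prove that the optimal slope is $(1+o(1))L(T-L)/R$. Here $R$ is the information per output neuron required by the recall criterion, which tolerates a fixed positive fraction of errors. Each step beyond the time needed to cross the chain is therefore worth asymptotically one bit per synapse.

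The upper bound counts trajectories by revealing them with random head starts. The matching construction reads a synapse at one digit per step, converges to a fixed point, and tolerates randomly corrupted inputs. Its couplings are designed and have high precision. We do not claim that local plasticity finds them.

## 1 Introduction

### 1.1 Motivation

Recurrent networks can store input-output relations by relaxing, under the influence of an input, to a state that displays the output. Scardecchia [1] proposed a local learning rule based on this principle (see also [2]). To measure the benefit of depth, he applied it to a chain of recurrent layers in which only the couplings inside each layer are learned. The fitted capacities were $0.38N$ pairs for two layers, $0.81N$ for five and $0.86N$ for seven.

These measurements leave two questions open. The first is whether the saturation comes from the architecture, whose layers communicate only through fixed one-to-one links. The second concerns time. As observed in [1], a relaxing layer resembles a deep feed-forward network with tied weights. Further steps add no parameters, so it is unclear how much storage they can add.

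We answer both for synchronous dynamics with optimal real couplings, in the limit of large width. Once $T-L$ exceeds a constant depending on the error tolerance, the slope grows at least linearly with depth. For $L\to\infty$ and $T-L\gg\log^2L$, at the tolerances of [1],

$$\alpha=(1.266\ldots+o(1))\,L\,(T-L).$$

No learning rule can exceed this value, and we construct couplings that attain it.

### 1.2 Structure of the Paper

- Section 2 reviews earlier capacity results and the ideas we borrow.
- Section 3 defines the model and states the results.
- Section 4 bounds the number of trajectories of a recurrent threshold network, and deduces the upper bound.
- Section 5 constructs a chain that attains the bound at large depth.
- Section 6 discusses limitations and open questions.

## 2 Background and Related Work

### 2.1 Storage in Attractor Networks

The classical benchmark is two bits per synapse, attained when the inputs and outputs of every neuron are prescribed at random [3, 4]. It does not apply when hidden and transient states can be chosen freely. Chains of recurrent layers with Hebbian couplings were analysed by Coolen and Viana [5]. Baldi and Vershynin [6] showed that a fully connected layer has $2^{\Theta(N^3)}$ distinct update maps. That count does not say how much information can be retrieved in a given number of steps.

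### 2.2 Capacity and Running Time

For recurrent threshold networks with $W$ weights run for $T$ steps, Koiran and Sontag [7] bound the VC dimension by $O(\min\{WT\log(WT),\,W^2+W\log(WT)\})$.

For a *single* iterated unit of VC dimension $d$, Joshi et al. [8] bound the number of behaviours on $P$ inputs by $(eP2^T/d)^d$. They list the $2^T$ possible continuations of each input. With $U$ units acting in parallel there are $2^{UT}$ continuations, so this argument loses a factor $U$ in the exponent. Theorem 4 below obtains the leading constant one for many units.

On the constructive side, extracting the digits of a weight is a classical technique [9]. Doron-Arad, Mehalel and Mossel [10] implement it by successive comparisons in an autoregressive threshold unit, with a block of steps for each digit. To match our upper bound, we must read one digit at *every* step and use almost every synapse. We know of no published result that identifies the leading constant in this trade-off between time and storage.

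### 2.3 Borrowed Ideas

Our upper bound uses the stability of maximum-margin classifiers [11], which was applied to observed autoregressive trajectories in [12]. We combine it with exponential perturbations, in the manner of Kalai and Vempala [13]. The construction uses a real-valued version of orthogonal parity checks [14], bit-sampling hashes [15], and covering codes [16].

## 3 The Capacity of a Ferromagnetic Chain

### 3.1 Model Definition

Fix a self-coupling $J_D\ge0$ and a ferromagnetic coupling $\lambda>0$. Neuron $i\le N$ of layer $\ell\le L$ has local field

$$f_i^\ell=J_Ds_i^\ell+\sum_{j\ne i}J^\ell_{ij}s_j^\ell+\lambda\,(s_i^{\ell-1}+s_i^{\ell+1}),$$

where $s^0=x\in\{\pm1\}^N$ is the input and $s^{L+1}=0$. The real couplings $J^\ell_{ij}$, $i\neq j$, are free and need not be symmetric.

As in the inference algorithm of [1], all layers start at zero and are updated synchronously:

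$$s_i^\ell(t+1)=\operatorname{sgn}f_i^\ell(t).$$

A neuron with zero field keeps its state. The output is $s^L(T)$.

Fix tolerances $0<\epsilon<1$ and $0\le\delta<1$. A pair $(x,y)$ is *recalled* if input $x$ gives $\langle s^L(T),y\rangle\ge(1-\epsilon)N$. A dataset of $P$ pairs is *storable* if some choice of couplings recalls at least $(1-\delta)P$ of them.

Draw all inputs $x^\mu$ and targets $y^\mu$ independently and uniformly from $\{\pm1\}^N$. Let $P_{\max}$ be the largest $P$ for which the dataset is storable with probability at least $1/2$. For fixed $L$ and $T$, the optimal slopes are

$$\alpha^-=\liminf_{N\to\infty}\frac{P_{\max}}N,\qquad \alpha^+=\limsup_{N\to\infty}\frac{P_{\max}}N.$$

With $h$ the binary entropy in bits, write

$$\tau=T-L,\qquad r=1-h(\epsilon/2),\qquad R=(1-\delta)r.$$

### 3.2 Main Results

**Theorem 1.** For all $L\ge1$ and $\tau\ge1$,

$$\alpha^+\le\frac LR\left(\sqrt\tau+3\log_2\frac{12L\tau}{R}\right)^2.$$

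**Theorem 2.** For every $\eta>0$ there is $\tau_0=\tau_0(\eta,\epsilon)$ such that, for all $L\ge2$ and $\tau\ge\tau_0$,

$$\alpha^-\ge(1-\eta)\,\frac{(L-1-r)^2}{L-1}\,\frac\tau R.$$

In the construction, the chain is at an exact fixed point at time $T$ for every stored pair. For any fixed $\nu<1/2$, the couplings can be chosen so that, with probability $1-o(1)$, these pairs are also recalled when each input bit is flipped independently with probability $\nu$.

Since $(L-1-r)^2/(L-1)>L-3$, the bounds match at large depth.

**Corollary 3.** If $L\to\infty$ and $(T-L)/\log^2L\to\infty$, then

$$\alpha^\pm=(1+o(1))\,\frac{L\,(T-L)}{R}.$$

The tolerances $\epsilon=\delta=0.05$ of [1] give $1/R=1.266\ldots$. At depth $L=7$, the theorems give $5.63\,T\le\alpha^-\le\alpha^+\le8.87\,T$ for all sufficiently large $T$.

### 3.3 Local Time

Whatever the internal couplings, layer $\ell$ is zero before time $\ell$, equals $x$ at time $\ell$, and is binary afterwards. This follows by induction on $\ell$. We call $\theta=t-\ell$ the *local time* of layer $\ell$.

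The state of layer $\ell$ at local time $\theta$ is computed from:

- layer $\ell-1$ at local time $\theta$;
- layer $\ell$ at local time $\theta-1$;
- layer $\ell+1$ at local time $\theta-2$.

The output is thus obtained by $\tau$ passes, each of which updates the layers from first to last.

## 4 Counting the Trajectories of a Recurrent Network

In this section we prove Theorem 1. The main step is a counting theorem that does not depend on the architecture.

### 4.1 The Counting Theorem

Consider $U$ units with weights $w_1,\dots,w_U\in\mathbb R^d$, and $P\ge d$ runs of $\tau$ steps each. In every step the units answer in a fixed order. Unit $i$ receives a query $\phi\in\mathbb R^d$ and answers $\operatorname{sgn}\langle w_i,\phi\rangle$.

Each query is a prescribed function of the earlier answers in the same run. This function may depend on the run, the step and the unit, but not on the weights. A *history* is a list of all $UP\tau$ answers, produced by weights for which none of these inner products vanishes.

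**Theorem 4.** The number $\mathcal N$ of histories satisfies

$$\log_2\mathcal N\le Ud\left[\left(\sqrt\tau+\log_2\frac{2P\tau}d\right)^2+2\right].$$

We will predict each run from the revealed parts of the others. For a given unit, at most $d$ runs contradict their predictions at any moment, and we spend one bit on each of their steps. A random order of revelation ensures that runs rarely join this exceptional set through a step of their own.

### 4.2 Predicting One Run from the Others

Fix a history and a unit. A query $\phi$ with answer $a$ gives the *constraint* $\langle w,a\phi\rangle\ge1$. A multiple of the true weight vector satisfies all the constraints. For a set $Z$ of them, let $\hat w(Z)$ be the unique vector of least Euclidean norm satisfying $Z$.

**Lemma 5.** Let $Z_1,\dots,Z_P$ be sets of these constraints. There are at most $d$ indices $\mu$ for which $\hat w(\bigcup_{\mu'\ne\mu}Z_{\mu'})$ violates a constraint in $Z_\mu$.

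*Proof.* Let $Z=\bigcup_\mu Z_\mu$. By the optimality conditions, $\hat w(Z)$ is a nonnegative combination of the vectors $a\phi$ of tight constraints. By Carathéodory's theorem for cones, a set $Z_*$ of at most $d$ of them suffices. The same optimality conditions give $\hat w(Z')=\hat w(Z)$ whenever $Z_*\subseteq Z'\subseteq Z$.

For each element of $Z_*$, mark one set $Z_\mu$ containing it. Omitting an unmarked set leaves the minimizer unchanged, so that set is still satisfied. ∎

### 4.3 Random Head Starts

Let $\xi_1,\dots,\xi_P$ be independent exponential variables with mean $\Delta$. Give step $\theta$ of run $\mu$ the *date* $\theta-\xi_\mu$. Almost surely the dates are distinct and smaller than $\tau$.

Keep the history and the unit fixed. For $\omega\in\mathbb R$, apply $\hat w$ to the constraints of all runs other than $\mu$ that are dated before $\omega$. Let $\theta_\mu(\omega)$ be the first step of run $\mu$ whose constraint this vector violates, or $\infty$ if there is none. The function $\theta_\mu(\cdot)$ does not depend on $\xi_\mu$.

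We call step $\theta$ of run $\mu$, with date $\omega$,

- *predicted* if $\theta<\theta_\mu(\omega)$;
- a *surprise* if $\theta=\theta_\mu(\omega)$;
- *flagged* if $\theta>\theta_\mu(\omega)$.

**Lemma 6.** Let $I=d\,(\tau+\Delta\ln(eP/d))$. The expected number of surprises is at most $I/\Delta$. The expected number of steps that are not predicted is at most $(1+1/\Delta)I$.

*Proof.* Let $\psi(u)=\Delta^{-1}e^{-u/\Delta}\mathbf 1(u>0)$ and $\Psi(u)=\min\{1,e^{-u/\Delta}\}$ be the density and the tail of $\xi_\mu$.

By Lemma 5, at most $d$ runs satisfy $\theta_\mu(\omega)-\xi_\mu<\omega$. Given the other head starts, run $\mu$ does so with probability $\Psi(\theta_\mu(\omega)-\omega)\le e^{\omega/\Delta}$. Hence

$$\int_{-\infty}^{\tau}\sum_\mu\mathbb E\,\Psi(\theta_\mu(\omega)-\omega)\,d\omega\le\int_{-\infty}^\tau\min\{d,Pe^{\omega/\Delta}\}\,d\omega=I.\tag{1}$$

The date of step $\theta$ has density $\psi(\theta-\omega)$. Given the other head starts, the expected number of surprises in run $\mu$ is therefore

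$$\int_{-\infty}^\tau\psi(\theta_\mu(\omega)-\omega)\,d\omega.$$

Likewise, the expected number of its steps that are not predicted is at most

$$\int_{-\infty}^\tau\sum_{j\ge0}\psi(\theta_\mu(\omega)+j-\omega)\,d\omega.$$

For every real $u$,

$$\psi(u)\le\frac{\Psi(u)}\Delta,\qquad\sum_{j\ge0}\psi(u+j)\le\frac{\Psi(u)}{\Delta(1-e^{-1/\Delta})}\le\Big(1+\frac1\Delta\Big)\Psi(u).$$

Summing over $\mu$ and using (1) proves both claims. ∎

### 4.4 Summing over Histories

*Proof of Theorem 4.* Fix the head starts and list all answers by date, using the order of the units within a step. The histories are then the leaves of a binary prefix tree of depth $UP\tau$.

Set $\beta=d/(P\tau)\le1$. Give an edge weight $1$ if the step is predicted for the answering unit, $\beta/2$ if it is a surprise, and $1/2$ if it is flagged.

The preceding answers determine the query, the predicting vector, and whether the step is flagged. If it is not flagged, at most one of the two answers satisfies its constraint at the predicting vector. In either case, the edges leaving a node have total weight at most $1+\beta$.

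Summing over units, let $X$ count the steps of a history that are not predicted, and let $Y$ count its surprises. Then

$$\sum_{\text{histories}}2^{-X}\beta^Y\le(1+\beta)^{UP\tau}\le e^{Ud}.\tag{2}$$

Put $\Lambda=\log_2(2P\tau/d)\ge\ln(eP/d)$ and choose $\Delta=\sqrt\tau$. By Lemma 6, every history satisfies

$$\mathbb E\Big[X+Y\log_2\frac1\beta\Big]\le Ud\,(\tau+\Delta\Lambda)\Big(1+\frac\Lambda\Delta\Big)=Ud\,(\sqrt\tau+\Lambda)^2.$$

Take expectations in (2) and apply Jensen's inequality to each term. This gives $\mathcal N\,2^{-Ud(\sqrt\tau+\Lambda)^2}\le e^{Ud}$. ∎

### 4.5 Application to the Chain

*Proof of Theorem 1.* Fix $P\ge N+1$ inputs. By Section 3.3, the chain fits Theorem 4 with $U=LN$ and $d=N+1$. The query of neuron $(\ell,i)$ is $(s^\ell,\ s_i^{\ell-1}+s_i^{\ell+1})$. Increasing its self-coupling by a sufficiently small amount removes zero fields without changing any update.

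A fixed output recalls a uniform target with probability at most $2^{-rN}$. A union bound over histories and over sets of recalled pairs gives

$$\Pr(\text{storable})\le\mathcal N\,2^P\,2^{-RNP}.\tag{3}$$

If this probability is at least $1/2$, then $a=P/(N+1)$ satisfies

$$(R-2/N)\,a\le L\big[(\sqrt\tau+\log_2(2a\tau))^2+2\big].$$

So $\alpha^+$ is finite. The theorem is immediate if $\alpha^+\le1$, and otherwise

$$R\alpha^+\le L\big[(\sqrt\tau+\log_2(2\alpha^+\tau))^2+2\big].\tag{4}$$

Since $(\log_2u)^2\le5\sqrt u$ for $u\ge1$, the right side is at most $19L\tau\sqrt{\alpha^+}$. Thus $\alpha^+\le(19L\tau/R)^2$, which implies

$$\log_2(2\alpha^+\tau)+1\le3\log_2(12L\tau/R).$$

Substitute this in (4), using $u^2+2\le(u+1)^2$ for $u\ge1$. ∎

## 5 A Chain That Reads One Digit per Step

In this section we prove Theorem 2. Layers $1,\dots,L-1$ store the targets in the binary digits of their synapses, and layer $L$ holds the output.

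The obstacle is latency. In ordinary binary search a neuron answers, a second neuron moves the threshold, and only then can the first answer again. This takes two steps per digit. Direct feedback from the answer takes one step, but its strength is fixed, whereas the required correction halves at every digit. We will keep the feedback fixed and *double the stored number* at each step.

### 5.1 Parameters and Encoding

Fix a small $\gamma>0$ and put $r_\gamma=1-h(\epsilon/2-2\gamma)+\gamma$. We require $\gamma<\epsilon/4$ and $r_\gamma+2\gamma<1$.

For fixed $0<u<1/2$, the cube $\{\pm1\}^{q'}$ can be covered by $2^{(1-h(u)+o(1))q'}$ Hamming balls of radius $uq'$ [16, Ch. 12]. Hence there are $q\ge3$ and $q'$ with $q/q'\le r_\gamma$, and a decoding map $\{0,1\}^q\to\{\pm1\}^{q'}$ whose image comes within distance $(\epsilon/2-2\gamma)q'$ of every word.

Set $K=\lceil2(2^{q+1}+2)/\gamma\rceil$. Let $b$ be the largest multiple of $Kq$ with $b\le\tau-Kq-16$. We take $\tau$ large enough that $b\ge3/\gamma$. Define

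$$\rho=\frac{r_\gamma}{L-1},\qquad k=\left\lfloor\frac{(1-\gamma)Nq}{(L-1)bq'}\right\rfloor,\qquad n=\frac{(L-1)kbq'}{Kq}.$$

From now on, asymptotic notation refers to $N\to\infty$ with $L,\tau,\gamma,\nu$ fixed.

Let $p$ be the least prime with $p^2\ge k$. Then $p^2=(1+o(1))k$, so $p^2b\le\rho N$ for large $N$. Finally, set

$$m=2^b+1,\qquad A=\left\lfloor\frac{(1-\rho-\gamma)N}{p^2}\right\rfloor-1,\qquad P_0=A(A-1)(p^2-mp).$$

Note that $A=O(1)$ and $P_0=\Theta(N)$. We will store the first $P_0$ pairs.

The last layer has $Kn=(1-\gamma)N-O(1)$ *output neurons*. Divide them into groups of $q'$. Encode the restriction of a target to each group by a $q$-bit *segment* that decodes to a nearest codeword.

Arrange the segments into strings of $b$ digits, with $k$ strings for each storage layer. Pad with zero strings so that the strings of a layer are indexed by $v\in\mathbb F_p^2$. For a given pair and layer, we denote the digits by $D_{v,j}\in\{0,1\}$, with $D_{v,j}=0$ unless $1\le j\le b$.

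### 5.2 Gates, Clock and Directory

All times below are local times. We say that a neuron is *on* when $s=+1$, and use its bit $(1+s)/2$ in formulas.

**Gates.** Call an index $i$ *passive* if neuron $i$ has no incoming internal couplings in any layer. These neurons equal $x_i$ from time $0$ on. We make index $1$ passive.

The dynamics is odd in the input, so we may assume that the presented input has first coordinate $+1$. We must then map both $x^\mu$ and $-x^\mu$ to the correspondingly signed target.

Neuron $1$ now supplies a constant, so the internal field of a neuron can be any affine function of the other bits in its layer. Multiplying the couplings by a large number makes $J_D$ and $\lambda$ irrelevant. The neuron then computes, in one step, any desired threshold function of the *other* neurons in its layer. We call it a *gate*.

**Clock.** Let $\kappa=\lceil\ln^2N\rceil$. Use $\kappa$ gates that are always driven on, and a *start* gate that tests whether one of them is off. At time $0$ these $\kappa$ gates hold input bits. Except with probability $2^{-\kappa}$, the start gate is therefore on at time $1$ and off afterwards.

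A gate $\mathsf{tick}_2$ copies the start gate. The start gate strongly inhibits all remaining non-passive neurons, which are consequently off at time $2$. Define

$$\theta_c=11+b+(c-1)q\quad(1\le c\le K),\qquad\theta_*=\theta_K+4.$$

For $3\le\theta\le\theta_*$, let $\mathsf{tick}_\theta$ copy $\mathsf{tick}_{\theta-1}$. From time $2$ on, $\mathsf{tick}_\theta$ is on exactly at time $\theta$.

**Directory.** We call the $2P_0$ vectors $\pm x^\mu$ *entries*.

**Lemma 7.** Assign each entry a label of $O(\log N)$ bits. There is a circuit of depth four and $o(N)$ gates, reading $o(N)$ passive neurons, with the following property. On an entry whose bits are flipped independently with probability at most $\nu$, it outputs that entry's label, except with probability $e^{-\Omega(\kappa)}$ over the inputs and the noise.

*Proof.* Set $g=\lfloor\frac14\log_2N\rfloor$ and $B=\lceil\kappa(1-\nu)^{-g}\rceil$. Choose $B$ disjoint groups of $g$ passive indices, and $\kappa$ further passive indices forming the *key*.

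Each group sorts the entries into $2^g$ buckets according to their bits. Except with probability $e^{-\Omega(\kappa)}$, the following hold.

1. Every bucket has at most $4P_0/2^g$ entries, by the Chernoff bound.
2. Some group has no flipped bit, by the choice of $B$.
3. The presented key is within distance $(1+2\nu)\kappa/4$ of the key of the correct entry and of no other, by Hoeffding's inequality.

For each bucket, the first level computes its indicator and the product of that indicator with each key bit. For a given group, the distance from the key to that of the $j$-th entry in the current bucket is an affine function of these gates. One second-level gate for each group and each $j$ tests whether this entry exists and is within the distance in item 3.

For each such gate and each label bit, a third-level gate tests whether the entry passed and has that bit equal to one. The latter condition is affine in the bucket indicators. The fourth level takes an OR for each label bit.

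The total size is $O(B2^g\kappa+BP_02^{-g}\log N)$. This is $o(N)$ because $2(1-\nu)>1$. ∎

Each layer has its own directory, whose label is available from time $6$ on. A *signal* is a gate that is on at prescribed times $\theta\ge7$, provided that prescribed label bits have prescribed values. The sets of times we use are affine functions of the ticks, so each signal is a single conjunction.

Using one signal per binary digit, we can also supply an integer from the label at prescribed times. Altogether we will need $O(\sqrt N)$ signals.

### 5.3 Amplifying a Synapse

Binary activity cannot multiply a synapse by a large number directly. A vanishing amount of redundancy makes this possible.

For $u\in\mathbb F_p^2$ and $1\le j\le b$, let $S_j(u)$ be the union of the lines through $u$ with slopes $0,1,\dots,2^j$. These slopes are distinct for large $N$.

**Lemma 8.** There is a set $\mathcal I\subset\mathbb F_p^2$ of $p^2-mp$ points such that every real function on $\mathcal I$ extends to a function $w:\mathbb F_p^2\to\mathbb R$ satisfying

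$$-\sum_{v\in S_j(u)}w(v)=2^jw(u)\qquad\text{for all }u\text{ and all }1\le j\le b.\tag{5}$$

*Proof.* Consider the real functions that sum to zero on every line with slope in $\{0,\dots,2^b\}$. These are $mp$ linear conditions. The solution space has dimension at least $p^2-mp$, so that many coordinates can be prescribed freely.

The $2^j+1$ lines forming $S_j(u)$ meet only at $u$. Adding their zero sums counts $u$ exactly $2^j$ extra times, which gives (5). ∎

### 5.4 Reading the Digits

Each storage layer contains $A$ *banks* of $p^2$ gates, with bits $\sigma_{a,v}$ for $a\le A$ and $v\in\mathbb F_p^2$. Give each stored pair a distinct address $(a,a',u)$ with $a\ne a'$ and $u\in\mathcal I$. There are exactly $P_0$ addresses. Bank $a'$ will display the sets $S_j(u)$, and bank $a$ will answer with the digits.

For every $a\ne a'$ and every $v$, use Lemma 8 to choose a function $w_{a,v,a'}$ with

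$$w_{a,v,a'}(u)=\sum_{j=1}^bD_{v,j}2^{-j}\qquad(u\in\mathcal I),$$

where the digits belong to the pair with address $(a,a',u)$.

The label of an entry contains its sign, the banks $a$ and $a'$, the intercepts of the $m$ lines through $u$, and the $b$ counts $\sum_vD_{v,j}$. This is $O(\log N)$ bits. It drives the following signals, which are zero at all other times.

- There is one *line signal* for each bank and each of the $mp$ lines. At time $8+j$, for $1\le j\le b$, those of bank $a'$ that form $S_j(u)$ are on.
- There is one signal $\mathsf{read}$ for each bank. That of bank $a$ is on at times $10,\dots,9+b$.
- An integer $H$ equals $\sum_vD_{v,j-1}$ at time $9+j$, for $1\le j\le b$.

Let $\mathsf{lines}_{a,v}$ be the number of active line signals of bank $a$ whose line contains $v$. A further gate $\mathsf{copy}_v$ tests whether $\sum_a\mathsf{lines}_{a,v}\ge1$.

Each $v$ also has a shift register $z_{v,1},\dots,z_{v,b}$. Its first gate tests whether $\sum_a\sigma_{a,v}-\mathsf{copy}_v\ge1$, and each later gate copies its predecessor.

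In every bank $a$, gate $(a,v)$ is on at the next step exactly when

$$
\begin{aligned}
&M\,(2\,\mathsf{lines}_{a,v}+\mathsf{read}_a-1)-\sum_{a'\ne a}\sum_{v'}w_{a,v,a'}(v')\,\sigma_{a',v'}\\
&\qquad-2\Big(H-\sum_{v'\ne v}\sigma_{a,v'}\Big)-\sum_{i=1}^b2^{i+1}z_{v,i}\ \ge\ 1.
\end{aligned}\tag{6}
$$

Here $M$ is large enough that the first term decides the outcome whenever it is nonzero. When $H$ is the number of active gates in the bank, the bracket containing $H$ equals the gate's own bit. It acts as an effective self-coupling.

**Lemma 9.** For an entry with address $(a,a',u)$, gate $(a,v)$ holds $D_{v,j}$ at time $10+j$, for every $v$ and $1\le j\le b$.

*Proof.* Consider first the updates decided by the term in $M$. At time $9+j$, bank $a'$ displays the indicator of $S_j(u)$. At all other times from $2$ on, it is off. The gates $\mathsf{copy}_v$ do the same. Bank $a$ is off outside times $11,\dots,10+b$, and all other banks stay off. In particular, $z_{v,1}$ copies $\sigma_{a,v}$.

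We now use induction on $j$. At time $9+j$ we have $\sigma_{a,v}=D_{v,j-1}$ and $z_{v,i}=D_{v,j-1-i}$. The first term of (6) vanishes, and the bracket containing $H$ equals $D_{v,j-1}$. By (5), the left side of (6) is

$$2^j\sum_{i=1}^bD_{v,i}2^{-i}-\sum_{i<j}2^{j-i}D_{v,i}=D_{v,j}+\sum_{i=j+1}^b2^{j-i}D_{v,i}.$$

The last sum lies in $[0,1)$, so the gate is on at time $10+j$ exactly when $D_{v,j}=1$. ∎

### 5.5 Delivering the Output

We send the data to the last layer in $K$ batches of $n$ bits, so that transport uses few neurons.

**Decoding.** At time $\theta$, digit $j$ occupies register position $\theta-10-j$. Batch $c$ consists of segments $c,c+K,c+2K,\dots$ of every non-padding string. At time $\theta_c$, digit $j'$ of segment $c+Ki$ occupies position

$$b+1-Kqi-j',$$

which does not depend on $c$. Thus the same register windows serve every batch.

Attach a decoder of depth two to each window. Its first level has one gate for each value of the $q$ digits and the sign in the label, enabled only by the ticks $\theta_c$. Its second level has $q'$ OR gates producing the signed codeword. Together, the storage layers have $n$ decoder outputs. These display batch $c$ at time $\theta_c+2$, and are off otherwise.

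**Transport.** Reserve one *transport index*, common to all layers, for each decoder output. In the decoder's layer, that neuron is a gate copying the output. In earlier layers it is held off. In each later layer $\ell$, give it the internal field

$$J_D+\lambda\,\mathbf 1(\ell<L)-M'\Big(1-\sum_c\mathsf{tick}_{\theta_c+2}\Big),$$

with $M'$ large. It can then be on only at the times $\theta_c+3$.

Since $q\ge3$, both this neuron and its right neighbour, if there is one, are off when that update is computed. Its total field is therefore $\lambda$ times the state of its left neighbour. By Section 3.3, it copies that neighbour at the same local time. Hence the transport bits $e_1,\dots,e_n$ of layer $L$ display batch $c$ at time $\theta_c+3$.

**Holding the result.** Write $o_{c,i}$ for the bit of the output neuron that receives bit $i$ of batch $c$. The label in layer $L$ contains the number of ones in each batch. Let signals supply an integer $H_c$ that equals this number from time $\theta_c+4$ on, and is zero before. Gate $(c,i)$ is on at the next step exactly when

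$$2\Big(H_c-\sum_{i'\ne i}o_{c,i'}\Big)+e_i+\mathsf{tick}_{\theta_c+3}\ge2.$$

Up to time $\theta_c+3$ the bracket is zero and the gate is off. At time $\theta_c+4$ it holds its bit of batch $c$. From then on the bracket equals $o_{c,i}$, so the gate keeps that bit.

Finally, let $\mathsf{tick}_{\theta_*}$ clear the shift registers by strong inhibition. Every neuron is constant from local time $\theta_*+1\le\tau$ on. The chain is thus at a fixed point at global time $T$.

### 5.6 Counting Neurons and Pairs

*Proof of Theorem 2.* A storage layer uses:

- $(A+1)p^2\le(1-\rho-\gamma)N$ neurons for the banks and copy gates;
- $p^2b\le\rho N$ for the shift registers;
- at most $(2^{q+1}+2)n\le\gamma N/2$ for decoding and transport;
- $o(N)$ for everything else.

The last layer uses $Kn+n+o(N)\le(1-\gamma/2)N+o(N)$ neurons. Both fit for large $N$, and unused neurons are held off.

For each presented input, clean or noisy, the clock or a directory fails with probability $e^{-\Omega(\ln^2N)}$. With probability $1-o(1)$, none fails on any of the $P_0$ pairs. The number of wrong output bits for each pair is then at most

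$$(\epsilon/2-2\gamma)N+(N-Kn)\le\epsilon N/2,$$

so all these pairs are recalled. Hence a dataset of $\lfloor P_0/(1-\delta)\rfloor$ pairs is storable with probability $1-o(1)$.

Since $p^2\le\rho N/b$ and $(A-1)p^2\ge(1-\rho-\gamma-3/b)N$, we obtain

$$\alpha^-\ge\frac{(L-1)\,b}{(1-\delta)\,r_\gamma}\left(1-\frac{r_\gamma}{L-1}-2\gamma\right)^2.$$

We have $r_\gamma\to r$ as $\gamma\to0$, and $1-r/(L-1)\ge1-r>0$ for every $L\ge2$. Also $b\ge\tau-2Kq-16$, where $K$ and $q$ depend only on $\gamma$ and $\epsilon$. Choosing first $\gamma$ small and then $\tau_0$ large gives the theorem, uniformly in $L$. ∎

## 6 Conclusion

### 6.1 Summary and Limitations

For synchronous ferromagnetic chains with $L\to\infty$ and $T-L\gg\log^2L$, the optimal capacity slope is asymptotic to $L(T-L)/R$. It does not depend on $J_D\ge0$ or $\lambda>0$. Given enough relaxation time, the architecture imposes no saturation with depth of the kind measured in [1].

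The result has three main limitations. First, it concerns the existence of couplings, and says nothing about what a local rule can learn. High precision is unavoidable: if couplings are restricted to a fixed set of $2^B$ values, the argument for (3) gives $\alpha^+\le BL/R$. Second, our $\tau_0$ is very large, so we claim no improvement at the sizes simulated in [1]. Third, at fixed depth and large $T$, the two bounds differ by the contribution of up to three layers.

### 6.2 Future Directions

The exact constant at fixed depth remains open. So does the constant when $T$ grows with $N$. Lemma 8 requires $2^b\ll\sqrt N$, so our method for reading one digit per step stops after order $\log N$ steps. It would also be useful to know whether any local plasticity rule can gain capacity from longer relaxation.
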